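# Measuring the Topological Defects of Disentanglement: Exact Codimension and Optimal Approximation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A common goal in representation learning is to store the pose of an object and its shape in separate latent subspaces. For finite groups of transformations, no continuous encoder can do so. Here, we determine how much of the input space must be given up. For every smooth proper action of a Lie group on $\mathbb R^N$, we find the exact codimension $\kappa$ of the smallest set outside of which disentanglement is possible. When typical inputs have no symmetry, $\kappa$ is $1$, $2$, $4$ or $\infty$. We then show that, for every orthogonal action of a compact group and Gaussian data, the best $L$-Lipschitz encoder has disentanglement loss of order exactly $L^{-\kappa}$. We also prove a lower bound that is uniform over all input dimensions, and obtain sharp constants for pixel translations and planar rotations.

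## 1 Introduction

A person shown a tilted letter can say which letter it is and, separately, how far it is tilted. Disentanglement asks the same of a model. In the formulation of Higgins et al. (2018), a group acts on the inputs. One part of the latent code follows this action, while the rest ignores it.

Bouchacourt, Ibrahim and Deny (2021) showed that this goal conflicts with continuity. Their Theorem 1 states that no continuous encoder disentangles a finite group acting on $\mathbb R^N$, and they locate discontinuities, or *topological defects*, at symmetric images. They point out that the theorem leaves open how difficult approximate disentanglement is.

In this work we measure the defects. We first compute their smallest possible dimension, for discrete and continuous groups and for linear and nonlinear actions (Theorem 1). The answer depends on two integers, one describing the symmetric inputs and the other the topology of a typical orbit. We then show that the same number gives the optimal trade-off between the accuracy of an encoder and its Lipschitz constant (Theorem 2). Finally, we identify optimal encoders for the two kinds of transformation studied by Bouchacourt et al. (Theorem 3). All proofs are in the appendix.

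## 2 Limitations of Existing Impossibility Results

**Symmetric inputs.** For cyclic shifts of $N$ pixels, the images with a symmetry have codimension at least $N/2$. If defects occurred only there, they would be negligible at any realistic resolution. We will see that most defects lie elsewhere.

**Canonicalization.** The strongest later results that we know are those of Dym, Lawrence and Siegel (2024). A *canonicalization* selects one representative from each orbit. For clouds of $n\ge2$ points in dimension $d\ge2$, they prove that no continuous canonicalization exists for permutations, for $SO(d)$ when $n\ge d$, or for $O(d)$ when $n>d$. These results show that a discontinuity exists. They do not give the size of the discontinuity set or the error of a continuous approximation.

## 3 Measuring Topological Defects

### 3.1 The Exact Codimension of the Defects

We start with the example of Bouchacourt et al.: images of three pixels under cyclic shifts. The symmetric images form a line in $\mathbb R^3$. Removing this line does not help, because its complement is connected and the pose must take three distinct values. The position of the brightest pixel is a valid pose outside three half-planes. Here the defect has to be a wall.

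For continuous planar rotations, the pose is an angle. It winds once along a typical orbit, so every disc spanning that orbit contains a defect. This forces a vortex of codimension two, but it does not force a wall.

In general, let a Lie group $G$ act smoothly and properly on $X=\mathbb R^N$. Properness is automatic for compact groups, including finite ones. On a dense open set, all stabilizers are conjugate to one compact subgroup $H$ (App. A). We call $P=G/H$ the *pose space*, and write $\Sigma$ for the set of inputs with a larger stabilizer.

**Definition 1.** A closed invariant set $D\subset X$ is a *defect set* if there is a continuous equivariant map $f_E:X\setminus D\to P$.

Adding the orbit of $x$ as invariant part $f_I(x)$ gives an injective disentangled encoder $(f_E,f_I)$ on $X\setminus D$. We define:

- $\sigma$, the codimension of $\Sigma$, with $\sigma=\infty$ if $\Sigma$ is empty;
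- $\tau$, the least $k\ge1$ such that some map $S^{k-1}\to P$ does not extend over the $k$-disc, with $\tau=\infty$ if $P$ is contractible;
- $\kappa=\min(\sigma,\tau)$.

**Theorem 1:** *Consider any smooth proper action of a Lie group on $\mathbb R^N$.*

1. *If $P$ is contractible, then $\kappa=\infty$ and the empty set is a defect set.*
2. *Otherwise, every defect set has positive $(N-\kappa)$-dimensional Hausdorff measure, and some defect set has Hausdorff dimension exactly $N-\kappa$.*
3. *If $H$ is trivial and $G$ is not contractible, then*

$$
\kappa=\begin{cases}1&\text{if }G\text{ is disconnected},\\ 4&\text{if }G\text{ is connected and simply connected, and }\sigma\ne2,\\ 2&\text{otherwise.}\end{cases}
$$

The theorem of Bouchacourt et al. is the statement that $D\neq\emptyset$ for a finite group acting nontrivially. For finite groups our lower bound does not use smoothness of the action, so it contains their theorem.

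### 3.2 Examples of Optimal Defects

| Action | Pose space | $\kappa$ |
|---|---|---|
| Nontrivial finite group, acting faithfully | $G$ | $1$ |
| $O(3)$ on $n\ge3$ points | $O(3)$ | $1$ |
| $SO(2)$, acting faithfully | circle | $2$ |
| $SO(3)$ on $n\ge2$ points | $SO(3)$ | $2$ |
| $SU(2)$ on $(\mathbb C^2)^n$ | $S^3$ | $4$ |
| $O(d)$ on $n\le d$ points | orthonormal $n$-frames | $d-n+1$ |
| Translations of a point cloud | $\mathbb R^d$ | $\infty$ |

Theorem 1 also sharpens the three results of Dym et al. quoted above. Suppose that $H$ is trivial and $\tau<\sigma$. If a canonicalization is continuous outside a closed invariant set $D$, then $D\cup\Sigma$ is a defect set: the pose of $x$ is the group element carrying the representative to $x$. Hence $D$ has positive $(N-\tau)$-dimensional measure. The canonicalization $x\mapsto f_E(x)^{-1}x$ attains this dimension.

For permutations, $SO(d)$ and $O(d)$, the pairs $(\tau,\sigma)$ are $(1,d)$, $(2,2(n-d+2))$ and $(1,n-d+1)$. The condition $\tau<\sigma$ reproduces their three ranges exactly.

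### 3.3 The Cost of Approximate Disentanglement

A trained encoder is continuous, so it must be inaccurate near a defect. To measure this, let $G$ be compact and act orthogonally and nontrivially on $\mathbb R^N$. Realize $P$ as an orbit of unit vectors in an orthogonal representation $Z_E$. Let $\gamma$ be the standard Gaussian measure.

**Definition 2.** The *disentanglement loss* of a map $f:\mathbb R^N\to Z_E$ is

$$
\mathcal E(f)=\mathbb E\,\operatorname{dist}(f(x),P)^2+\mathbb E\,|f(gx)-gf(x)|^2,
$$

where $x\sim\gamma$ and $g$ is independent and uniform in $G$. We write $\mathcal E_L$ for its infimum over $L$-Lipschitz maps.

The first term asks the code to be a pure pose, and the second asks it to follow the transformation.

**Theorem 2:** *In this setting:*

1. *There are constants $0<c\le C$ such that $cL^{-\kappa}\le\mathcal E_L\le CL^{-\kappa}$ for all $L\ge1$. The upper bound is achieved by exactly equivariant encoders that take values in $P$ outside a set of probability at most $CL^{-\kappa}$.*
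2. *If $H$ is trivial, then $\mathcal E_L\ge c'L^{-\tau}$ for all $L\geq 1$, where $c'>0$ depends only on $G$ and on $P\subset Z_E$. It depends neither on $N$ nor on the action on $\mathbb R^N$.*

Thus the optimal loss is of order $1/L$ for a finite group, and $1/L^2$ for rotations of point clouds with at least two points in the plane or in space. By part 2, adding pixels, points or channels cannot improve on these orders, even if their number grows with $L$.

## 4 Illustration on Translations and Rotations

For the following two actions we can also determine constants. Write $D_\varepsilon$ for the closed $\varepsilon$-neighborhood of $D$, so that $\gamma(D_\varepsilon)$ is the probability that an input lies within $\varepsilon$ of a defect.

**Theorem 3:** *Let $\xi_1,\xi_2,\dots$ be independent standard Gaussians, and let the action be orthogonal.*

1. *If $G$ has finite order $q\ge2$ and $\mathbb R^N$ contains the regular representation, then as $\varepsilon\to0$,*
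$$\inf_D\gamma(D_\varepsilon)=\Big(\sqrt2\;\mathbb E\max_{i\le q}\xi_i+o(1)\Big)\varepsilon .$$
2. *If $G=SO(2)$ and $\mathbb R^N$ contains the standard representation $\mathbb R^2$, then $\min_D\gamma(D_\varepsilon)=1-e^{-\varepsilon^2/2}$ for every $\varepsilon>0$. With $Z_E=\mathbb R^2$, the least loss of an equivariant $L$-Lipschitz encoder is exactly*
$$\mathbb E\Big(1-L\sqrt{\xi_1^2+\xi_2^2}\Big)_+^2,$$
*which is asymptotic to $1/(12L^2)$.*

For periodic pixel translations, part 1 says that locating the brightest pixel is asymptotically optimal. Part 2 concerns the $2\times2$ rotation block of the *disentangled operator* of Bouchacourt et al. A linear projection followed by clipping is optimal for it at every $L$.

## 5 Discussion

Topological constraints on encoders have also been studied by de Haan and Falorsi (2018) and Esmaeili et al. (2023). Marchetti et al. (2022) study class–pose decompositions. Ellis (2013) proves lower bounds on the dimension and measure of singular sets of statistical procedures, and is a close precursor of our lower bounds.

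Several of our tools are classical. Detecting defects by homotopy groups comes from condensed matter physics (Toulouse and Kléman, 1976), and the lower bound in Theorem 1 is a general position argument of that kind. Singer (1978) uses the homotopy groups of a symmetry group to rule out continuous gauge fixing. Placing singularities on a dual skeleton is standard for Sobolev maps (Hardt and Lin, 1987), as is resolving an action one orbit type at a time (Duistermaat and Kolk, 2000). App. C.2 adapts the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986). Theorem 3 is deduced from two deep isoperimetric theorems, stated in App. D.

Our contribution is to show that $\sigma$ and $\tau$ are the only obstructions for every action, and that their minimum is the exact approximation exponent, with no logarithmic loss. The uniform bound of Theorem 2 is also new to our knowledge.

Some questions remain. Our quantitative results assume orthogonal actions and Gaussian data, and data concentrated on a thin set may avoid the defects. We do not know the sharp constant for $SO(3)$.

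# Appendix

## A Prerequisites in Transformation Groups

The first two facts hold for smooth proper actions (Duistermaat and Kolk, 2000, Ch. 2).

**Strata.** A *stratum* is a connected component of the set of points whose stabilizers lie in a given conjugacy class, called its *orbit type*. The strata form a locally finite family of submanifolds. Near an orbit with stabilizer $K$, the action is modeled on $G\times_K(\mathbb R^a\times\nu)$. Here $K$ acts trivially on $\mathbb R^a$, and orthogonally on $\nu$ with no nonzero fixed vector.

The stratum corresponds to $0\in\nu$ and has codimension $\dim\nu$. Points with a nonzero $\nu$-coordinate have strictly smaller stabilizers, up to conjugacy, and lie in strata of strictly smaller codimension. A small sphere in $\nu$ is called a *meridian*.

**The pose bundle.** The *regular* points, whose stabilizers are conjugate to $H$, form a dense open set $X_0=X\setminus\Sigma$. Every stabilizer contains a conjugate of $H$. The quotient $B=X_0/G$ is a manifold, and $X_0\to B$ is a fiber bundle with fiber $P$.

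The points with stabilizer exactly $H$ form a principal bundle over $B$ with group $\Gamma=N_G(H)/H$, which we call the *pose bundle*. A section $s$ over an open subset of $B$ defines a continuous pose above it, by $f_E(g\,s(b))=gH$.

**Spheres with one orbit type.** A compact Lie group acting effectively and orthogonally on a sphere with a single orbit type acts transitively or freely (Bredon, 1972, Theorem IV.6.2). For finite groups this is immediate, since a generic vector has trivial stabilizer.

**Dual skeletons.** Triangulate a manifold smoothly and take the barycentric subdivision. Let $\rho$ be the piecewise affine function equal to $1$ at the barycenters of simplices of dimension at most $\kappa-1$, and to $0$ at the other barycenters. Its zero set is a closed polyhedron of codimension $\kappa$, possibly empty. Discarding the other barycentric coordinates and dividing by $\rho$ retracts $\{\rho>0\}$ onto the $(\kappa-1)$-skeleton. Straight segments make this a deformation retraction.

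## B The Codimension of the Defects: Formal Proofs

### B.1 No defect set is smaller

An equivariant map can only enlarge stabilizers, and a compact Lie group is not isomorphic to a proper closed subgroup of itself. Hence every defect set $D$ contains $\Sigma$, and $f_E$ maps each orbit outside $D$ homeomorphically onto $P$. This proves the lower bound when $\kappa=\sigma$. It also shows:

> $(*)$ If a map from $S^{\tau-1}$ to a regular orbit is not null-homotopic in that orbit, then every extension of it to a disc in $\mathbb R^N$ meets $D$.

Now let $\kappa=\tau<\infty$. We have $\dim P<N$, since otherwise an orbit would be open and closed in $\mathbb R^N$, and so contractible. The Hurewicz theorem then gives $\tau\le\dim P+1\le N$.

Suppose that $D$ has zero $(N-\tau)$-dimensional measure. Choose an orbit outside $D$ and a Lipschitz disc $u$ with boundary in that orbit as in $(*)$. Cover $D$ by balls of radii $r_i\le1$ with $\sum r_i^{N-\tau}$ arbitrarily small. The vectors $v$ for which $u+v$ meets the $i$-th ball have volume $O(r_i^{N-\tau})$. So $u+v$ misses $D$ for almost every $v$.

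For small $v$, the straight homotopy between the two boundaries also misses $D$. Attaching it to $u+v$ contradicts $(*)$. ∎

### B.2 There is no further obstruction

**Lemma 1.** *The pose bundle becomes trivial when pulled back along any map $Y\to B$ from a CW complex of dimension at most $\kappa-1$.*

*Proof.* The case $\kappa=1$ is clear, so let $\kappa\ge2$. The fiber $P$ is $(\kappa-2)$-connected, so the map lifts to $Y\to X_0$. By transversality, $X_0$ is $(\sigma-2)$-connected. The lift therefore factors up to homotopy through $Y/Y^{(\kappa-2)}$, which is a wedge of $(\kappa-1)$-spheres. It suffices to show that the classifying map $X_0\to B\to B\Gamma$ vanishes on $\pi_{\kappa-1}(X_0)$.

If $\kappa<\sigma$, this group is zero. If $\kappa=\sigma$, a generic $\kappa$-disc with boundary in $X_0$ meets $\Sigma$ transversally at finitely many points, all in strata of codimension $\sigma$. So $\pi_{\kappa-1}(X_0)$ is generated by meridians of these strata, joined to the base point by paths.

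Consider such a meridian, with stabilizer $K$ at its center. All its points are regular, by minimality of $\sigma$. Being principal for $G$, they are principal for the action of $K$ on the slice, so $K$ has one orbit type on the meridian. By App. A there are two cases.

- $K$ acts transitively. Then the meridian maps to a single point of $B$.
- $K$ acts freely modulo its kernel. Then all points of the meridian have the same stabilizer. A translate of the meridian lies in the total space of the pose bundle, and gives a section of the pullback.

In both cases the bundle is trivial on the meridian. ∎

Apply Lemma 1 to the $(\kappa-1)$-skeleton of $B$. The pose bundle is then trivial over $\{\rho>0\}$. So the union of $\Sigma$ and the preimage of $\{\rho=0\}$ is a defect set. It is a countable union of submanifolds of codimension at least $\kappa$. This completes part 2 of Theorem 1.

For part 1, let $G/H$ be contractible. Then $G$ has finitely many components. By the Cartan–Iwasawa–Malcev theorem, $H$ lies in a maximal compact subgroup $K$, every compact subgroup is conjugate into $K$, and $G/H$ is homotopy equivalent to $K/H$. A closed contractible manifold is a point, so $H=K$ and $\Sigma=\emptyset$. The bundle $X\to B$ has contractible fiber and total space. Thus $B$ is contractible and the pose bundle is trivial. ∎

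### B.3 Only codimensions 1, 2 and 4 occur

Let $H$ be trivial, so that $P=G$. If $G$ is disconnected, then $\tau=1$. If it is connected but not simply connected, then $\tau=2$. A simply connected, non-contractible Lie group has $\pi_2=0$ and $\pi_3\ne0$, by classical theorems of Cartan and Bott, so $\tau=4$.

It remains to show that a finite $\sigma$ is even when $G$ is connected. At a stratum of codimension $\sigma$, the stabilizer $K\ne1$ acts freely on the unit sphere of $\nu$. If $K$ contains a circle, then $\dim\nu$ is even.

If $K$ is finite, take $g\in K\setminus\{1\}$. The tangent space splits as $\mathfrak g\oplus\mathbb R^a\oplus\nu$. Since $G$ is connected, $g$ has positive determinant on the tangent space and on $\mathfrak g$, hence on $\nu$. A rotation with no nonzero fixed vector requires even dimension. ∎

## C Approximate Disentanglement: Formal Proofs

Constants $c,C$ may change from line to line, and never depend on $\varepsilon$, $L$, $f$ or $D$.

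### C.1 The lower bound

Given an $L$-Lipschitz map $f$, set $\bar f(x)=\int_Gg^{-1}f(gx)\,dg$. This map is equivariant and $L$-Lipschitz. Jensen's inequality gives $\mathbb E\operatorname{dist}(\bar f,P)^2\le2\mathcal E(f)$.

Fix $\delta\in(0,1]$ such that the nearest point projection onto $P$ is defined and continuous within distance $\delta$. This projection is equivariant, so $D=\{\operatorname{dist}(\bar f,P)\ge\delta\}$ is a defect set. On $D_{\delta/2L}$, the distance from $\bar f$ to $P$ is at least $\delta/2$. Therefore

$$
\mathcal E(f)\ge\tfrac18\delta^2\,\gamma(D_{\delta/2L}).\tag{1}
$$

It suffices to prove $\gamma(D_\varepsilon)\ge c\varepsilon^\kappa$ for $\varepsilon\le1$. If $\kappa=\sigma$, this follows from $D\supset\Sigma$.

If $\kappa=\tau$, fix a smooth map $\alpha:S^{\tau-1}\to G/H$ that is not null-homotopic. Draw independently:

- $z$ from a smooth compactly supported density on the points with stabilizer $H$;
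- $g$ uniformly from $G$;
- $v$ uniformly from the unit ball.

Define a random disc by

$$u(t\theta)=t\,g\,\alpha(\theta)z+(1-t)v,\qquad t\in[0,1],\ \theta\in S^{\tau-1}.$$

These discs are uniformly bounded and uniformly Lipschitz. Each meets $D$ by $(*)$, so a fraction at least $c\varepsilon^\tau$ of its domain maps into $D_\varepsilon$.

The point $g\alpha(\theta)z$ has the law of $gz$. This law has a bounded density, because $(g,z)\mapsto gz$ is a submersion. Since $t$ or $1-t$ is at least $1/2$, the density of $u(t\theta)$ is bounded uniformly in $t$ and $\theta$. Hence $\Pr(u(t\theta)\in D_\varepsilon)\le C\gamma(D_\varepsilon)$. Integrating over the disc proves the claim. ∎

### C.2 A lower bound that does not depend on the input space

Here $P=G$. The constant in App. C.1 depends on the geometry of the orbits. We remove this dependence by using only a finite subgroup.

**Lemma 2.** *There is a finite cyclic subgroup $A\subset G$ such that the join $Y$ of $\tau+1$ copies of $A$ admits no continuous $A$-equivariant map to $G$.*

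*Proof.* The space $Y$ is $(\tau-1)$-connected, and $A$ acts on it freely.

If $\tau=1$, let $A$ be generated by an element of finite order outside the identity component. Such elements exist because elements of finite order are dense. The image of $Y$ would lie in one component of $G$, and the generator moves every component.

Otherwise, an equivariant map would trivialize the principal $G$-bundle associated with $Y\to Y/A$. The classifying map $Y/A\to BA$ is injective on cohomology in degree $\tau$. So every degree $\tau$ class of $BG$ would restrict to zero on $BA$. We exhibit a class that does not, with $A$ the subgroup of order $m$ in a circle $T\subset G$.

If $\tau=2$, put $\Lambda=\pi_1(G)$. A maximal torus surjects on $\pi_1$, so some circle subgroup $T$ represents an element $\lambda\ne0$. The identity in $\operatorname{Hom}(\Lambda,\Lambda)=H^2(BG;\Lambda)$ restricts to the class of $\lambda$ in $H^2(BA;\Lambda)=\Lambda/m\Lambda$. This is nonzero for some $m$, since $\Lambda$ is finitely generated.

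If $\tau=4$, take any circle $T$ and a faithful complex representation of $G$, with weights $k_i$ on $T$. Its characteristic class $c_1^2-2c_2$ restricts to $\sum k_i^2$ in $H^4(BA;\mathbb Z)=\mathbb Z/m$. Choose $m>\sum k_i^2>0$. ∎

Let $x_0,\dots,x_\tau$ be independent with law $\gamma$. The points

$$\sum_j\theta_j\,a_jx_j,\qquad a_j\in A,\quad\theta_j\ge0,\quad\sum_j\theta_j^2=1,$$

form an equivariant image of $Y$. By Lemma 2, one of them lies in $D$. Put $U(\theta)=\sum\theta_jx_j$ for $\theta\in S^\tau$. Each tuple $(a_jx_j)_j$ has the same law as $(x_j)_j$, so a union bound gives

$$\Pr\big(U(S^\tau)\cap D\ne\emptyset\big)\ge|A|^{-\tau-1}.\tag{2}$$

Let $\varphi=(1-\operatorname{dist}(\cdot,D)/\varepsilon)_+$, $h=\varphi\circ U$ and $p=\tau+1$. Morrey's inequality on spherical caps of radius $\varepsilon\le1$ gives

$$
\max h^p\le C_\tau\,\varepsilon^{-\tau}\int_{S^\tau}\big(h^p+\varepsilon^p|\nabla h|^p\big).\tag{3}
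$$

For fixed $\theta$, the vector $U(\theta)$ and its derivatives along an orthonormal tangent frame are independent standard Gaussians. The function $\varphi$ is almost surely differentiable at $U(\theta)$. Conditionally on $U(\theta)$, the gradient $\nabla h(\theta)$ is therefore a standard Gaussian vector in $\mathbb R^\tau$ multiplied by $|\nabla\varphi(U(\theta))|$.

This factor is at most $1/\varepsilon$, and vanishes outside $D_\varepsilon$. So the integrand in (3) has expectation at most $C_\tau\gamma(D_\varepsilon)$. With (2), we obtain

$$\gamma(D_\varepsilon)\ge c_\tau|A|^{-\tau-1}\varepsilon^\tau .$$

Together with (1), this proves part 2 of Theorem 2. ∎

### C.3 Construction of optimal encoders

The pose built in App. B.2 may vary arbitrarily fast near $\Sigma$. We now rebuild it with control at every scale.

Call a closed smooth $G$-manifold $M$ *admissible* if:

- all points whose stabilizer is not conjugate to $H$ lie in strata of codimension at least $\kappa$;
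- its pose bundle satisfies the conclusion of Lemma 1.

The unit sphere of $\mathbb R^N$ is admissible. We use invariant Riemannian metrics, whose choice affects only constants. Let $\widehat P=\{tp:t\ge0,\ p\in P\}$ and $w(t)=\min(1,t^{-\kappa-1/2})$.

**Lemma 3.** *For every admissible $M$ there is a constant $C$ with the following property. For each $\varepsilon\in(0,1]$, some equivariant $C$-Lipschitz map $\Phi:M\to\widehat P$ satisfies $|\Phi|\le C$ and*

$$\int_Mw(|\Phi|/\varepsilon)\le C\varepsilon^\kappa.\tag{4}$$

*Proof.* By summing over dyadic scales, (4) follows from

$$\operatorname{vol}\{|\Phi|<s\}\le Cs^\kappa\quad\text{for all }s>0.\tag{5}$$

**Step 1: all points are regular.** In this step we allow $M$ to have a boundary. Triangulate $M/G$ and take $\rho$ as in App. A. Choose a smooth section of the pose bundle near the $(\kappa-1)$-skeleton. Extend it from the skeleton to $\{\rho>0\}$ by parallel transport along the retraction segments, using a smooth connection.

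On each simplex, the retraction has derivative at most $C/\rho$. The same bound then holds for the section and for the resulting pose $F$. So $\Phi=\rho F$, extended by zero, is Lipschitz.

On each top-dimensional simplex of the subdivision, $\rho$ is either identically $1$ or a sum of $\kappa$ barycentric coordinates. This gives (5). For the same reason, the restriction to $\partial M$ satisfies (5), and its zero set has codimension at least $\kappa$ in $\partial M$.

**Step 2: all non-regular strata have codimension exactly $\kappa$.** By App. A, their union $Z$ is a closed submanifold, and $Z/G$ is a finite union of closed manifolds. Use polar coordinates $(r,y)$ on an invariant tube around $Z$, where $r\le1$ and $y$ lies in the unit normal bundle $S$.

Apply Step 1 outside the open tube, and let $\Phi_0:S\to\widehat P$ be the boundary value. The extension $r\Phi_0(y)$ could lose a factor $\log(1/s)$ in (5). We avoid this by squeezing the zeros of $\Phi_0$ together as $r\to0$.

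The zero set of $\Phi_0$ has dimension at most $\dim S-\kappa=\dim Z-1$. Its projection to $Z$ is therefore closed, invariant and nowhere dense, and so its projection to $Z/G$ is nowhere dense. Choose a Morse function on $Z/G$ whose local maxima avoid this projection, counting isolated points as local maxima. Choose a metric on $Z/G$ for which the gradient has positive divergence at every other critical point. This is achieved by shrinking the metric along an ascending direction in each Morse chart.

Lift the gradient to an invariant vector field on $Z$, and then horizontally to $S$ using the normal connection. Its flow $h_t$ is equivariant, and is isometric on the fibers of $S\to Z$. After slowing the field by a constant factor, we have $\|Dh_t\|\le e^t$ for $t\geq0$. The flow preserves the invariant probability measures on the orbits in $Z$ and the round measures on the normal spheres. Its Jacobian is thus comparable to that of the flow on $Z/G$, uniformly in $t$.

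Choose $s_0>0$ such that the projection of $\{|\Phi_0|\le s_0\}$ contains no local maximum. Backward trajectories from this compact set avoid fixed forward-invariant neighborhoods of the maxima. They spend a uniformly bounded time outside small neighborhoods of the other critical points. Inside those neighborhoods, the divergence is at least some $\eta>0$. Hence $h_{-t}$ has Jacobian at most $Ce^{-\eta t}$ on $\{|\Phi_0|\le s_0\}$, and

$$\operatorname{vol}\{y:|\Phi_0(h_ty)|<s\}\le Ce^{-\eta t}s^\kappa\qquad(s\le s_0).\tag{6}$$

Inside the tube, define

$$\Phi(r,y)=r\,\Phi_0\big(h_{\log(1/r)}\,y\big),\qquad\Phi|_Z=0 .$$

This map is Lipschitz. Its radial derivative is bounded. Along the normal spheres, the factor $r$ cancels the factor $1/r$ of polar coordinates. In the horizontal directions, it cancels $\|Dh_{\log(1/r)}\|\le1/r$.

By (6), for $s\le s_0$ the part of $\{|\Phi|<s\}$ inside the tube has volume at most

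$$C\int_0^{s/s_0}r^{\kappa-1}\,dr+C\int_{s/s_0}^1r^{\kappa-1}\,r^\eta\,(s/r)^\kappa\,dr\le Cs^\kappa .$$

This proves (5).

**Step 3: the general case.** We use induction on the number of orbit types having a stratum of codimension greater than $\kappa$. Steps 1 and 2 treat the case where there are none.

Among these types choose one with maximal stabilizer, and let $Z$ be the union of its strata of codimension greater than $\kappa$. A limit point of $Z$ outside $Z$ would have a larger stabilizer and a larger codimension, contradicting maximality. So $Z$ is a closed invariant submanifold.

Take polar coordinates $(r,y)$, $r<3$, on a tube around $Z$. Remove $\{r<1\}$ and double the remainder along its boundary. Stabilizers do not depend on $r>0$, so the double has the same orbit types and codimensions as $M\setminus Z$. Its pose bundle is the pullback of that of $M$ under the folding map. The double is therefore admissible, and the induction hypothesis provides $\Phi$ on $M\setminus\{r<1\}$.

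By Fubini's theorem, some $r_0\in[1,2]$ satisfies $\int w(|\Phi(r_0,y)|/\varepsilon)\,dy\le C\varepsilon^\kappa$. Keep $\Phi$ outside $\{r<r_0\}$, and set $\Phi(tr_0,y)=t\,\Phi(r_0,y)$ for $t\le1$. The Lipschitz constant grows by a bounded factor.

For $t\le1$ we have $w(ta)\le t^{-\kappa-1/2}w(a)$. A component of $Z$ of codimension $k\ge\kappa+1$ thus contributes at most

$$C\varepsilon^\kappa\int_0^1t^{k-1}\,t^{-\kappa-1/2}\,dt\le C\varepsilon^\kappa$$

to (4). ∎

**Proof of the upper bound in Theorem 2.** The origin lies in $\Sigma$, so $\kappa\le N$.

If $\kappa<N$, apply Lemma 3 to the unit sphere and extend by $\Phi(x)=|x|\,\Phi(x/|x|)$. This extension is $C_0$-Lipschitz, with $C_0$ independent of $\varepsilon$. Since $\mathbb E|x|^{-\kappa-1/2}<\infty$, we get

$$\gamma\{|\Phi|<\varepsilon\}\le\mathbb E\,w(|\Phi|/\varepsilon)\le C\varepsilon^\kappa .$$

If $\kappa=N$, the sphere is entirely regular and its quotient has dimension at most $\kappa-1$. Lemma 1 gives a smooth pose on the whole sphere. Its homogeneous extension has $|\Phi(x)|=|x|$, so again $\gamma\{|\Phi|<\varepsilon\}\le C\varepsilon^\kappa$.

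For $L\ge C_0$, take $\varepsilon=C_0/L$ and $f=\Phi/\max(\varepsilon,|\Phi|)$. This is the projection of $\Phi/\varepsilon$ onto the unit ball, so it is equivariant and $L$-Lipschitz. It lies in $P$ wherever $|\Phi|\ge\varepsilon$, and within distance $1$ of $P$ everywhere. Hence $\mathcal E(f)\le CL^{-\kappa}$. For $1\le L<C_0$, take $f=0$ and enlarge $C$. ∎

## D Translations and Rotations: Formal Derivations

### D.1 Finite groups

Write $\operatorname{Per}$ for Gaussian perimeter. We use the theorem of Milman and Neeman (2022) in the following case. *For $2\le q\le N$, among partitions of $\mathbb R^N$ into $q$ sets of equal Gaussian measure, the sum of the perimeters is minimized by the sets $\Omega_i=\{x:x_i=\max_{j\le q}x_j\}$.*

On every facet of $\Omega_i$, the inward unit normal has $i$-th coordinate $1/\sqrt2$. The divergence theorem gives $\int_{\Omega_i}x_i\,d\gamma=\operatorname{Per}(\Omega_i)/\sqrt2$. The minimal sum is therefore $m_q=\sqrt2\,\mathbb E\max_{i\le q}\xi_i$.

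For the upper bound, take as pose the index of the largest coordinate in the regular representation. Its defect set is the union of the facets. Each facet bounds two cells, so $\gamma(D_\varepsilon)=(m_q+o(1))\varepsilon$.

For the lower bound, consider defect sets along a sequence $\varepsilon\to0$ for which $\gamma(D_\varepsilon)/\varepsilon$ has a finite limit. Let

$$O_t=\{x\notin D:f_E(x)=1,\ \operatorname{dist}(x,D)>t\}.$$

The $q$ translates of $O_t$ are disjoint, and for $t\le\varepsilon$ they cover the complement of $D_\varepsilon$. By the coarea formula, some $t\in(0,\varepsilon)$ satisfies $q\operatorname{Per}(O_t)\le\gamma(D_\varepsilon)/\varepsilon$.

By compactness for sets of bounded perimeter, a subsequence of these sets converges in $L^1(\gamma)$ to a set $O$. The translates of $O$ partition $\mathbb R^N$ into sets of equal measure, up to null sets. Lower semicontinuity of the perimeter gives $\lim\gamma(D_\varepsilon)/\varepsilon\ge q\operatorname{Per}(O)\ge m_q$. ∎

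### D.2 Planar rotations

We use the version for odd maps of Gromov's waist theorem (Gromov, 2003; Akopyan and Karasev, 2020). *If $\Psi:\mathbb R^n\to\mathbb R^k$ is continuous and odd, the $\varepsilon$-neighborhood of $\Psi^{-1}(0)$ has Gaussian measure at least that of the centered $\varepsilon$-ball in $\mathbb R^k$.* For $n\le k$, this is immediate from $\Psi(0)=0$.

Split $\mathbb R^N=V_+\oplus V_-$ into the eigenspaces of the half-turn. If $\Psi:\mathbb R^N\to\mathbb R^2$ is continuous and equivariant, then $\Psi(x_+,\cdot)$ is odd on $V_-$ for each $x_+$. Applying the waist theorem and integrating over $x_+$ gives

$$\gamma\big((\Psi^{-1}(0))_\varepsilon\big)\ge1-e^{-\varepsilon^2/2}.\tag{7}$$

For a defect set $D$, take $\Psi=\operatorname{dist}(\cdot,D)\,f_E$, extended by zero on $D$. Then (7) is the required bound. Equality holds for $D=\ker\Pi$, where $\Pi$ is the orthogonal projection onto a copy of the standard representation.

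For an equivariant $L$-Lipschitz encoder $f$, take $\Psi=f$. Then (7) gives $\Pr(|f|\le t)\ge\Pr(L|\Pi x|\le t)$ for all $t>0$. Consequently

$$\mathcal E(f)\ge\mathbb E(1-|f|)_+^2\ge\mathbb E(1-L|\Pi x|)_+^2,$$

with equality for $f(x)=L\Pi x/\max(1,L|\Pi x|)$. The last expectation equals $\int_0^{1/L}(1-Lr)^2\,re^{-r^2/2}\,dr$, which is asymptotic to $1/(12L^2)$. ∎
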